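\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Initialize:}}

\title{A sharp spectral law and the optimal rate of Anderson acceleration for the iteratively reweighted $\ell_1$ algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iteratively reweighted $\ell_1$ (IRL1) algorithm is a standard solver for $\ell_p$-regularized least squares with $0<p<1$. The linear rates of its accelerated versions are usually stated in terms of a Kurdyka--\L{}ojasiewicz constant or an assumed lower bound on the Hessian. We show that optimality itself supplies such a bound, for every design matrix. At a global minimizer with $s$ nonzero entries of comparable size, the $j$th smallest eigenvalue of the Hessian, relative to the curvature of the penalty, is at least a constant times $(j/s)^\beta$, where $\beta=(1+p)/(3+p)$. This is sharp for every $j$. As a result, Anderson acceleration of the linearized IRL1 map reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log^{1-\beta/2}(1/\varepsilon))$ steps, with an explicit $\kappa$ proportional to $s^\beta$. Every prescribed momentum schedule needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ steps. A guarded version works from any starting point, at the cost of a factor linear in the initial optimality gap. Finally, we prove a lower bound for all deterministic first-order methods that matches the dependence on both $\kappa$ and $\varepsilon$.
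\end{abstract}

\section{Introduction}

We study the sparse recovery problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p,\qquad f(x):=\tfrac12\|Ax-b\|^2,
\end{equation}
where $\lambda>0$, $0<p<1$, and the matrix $A$ is arbitrary. Global minimization is strongly NP-hard \cite{CGWY}, so algorithms aim at stationary points. A popular choice is IRL1 \cite{CWB,Lu}, which replaces the penalty by a weighted $\ell_1$ norm at each step.

Two ways of accelerating IRL1 have been analyzed. Yu and Pong \cite{YP} and Wang, Zeng and Wang \cite{WZW} used Nesterov extrapolation and relied on the Kurdyka--\L{}ojasiewicz (KL) property. Li \cite{Li} used Anderson acceleration \cite{And} and gave a local linear rate without the KL property; see also \cite{LBWW}. That analysis follows Toth and Kelley \cite{TK}. It assumes a positive lower bound on the Hessian and bounded mixing coefficients, and the rate it yields is no better than that of plain IRL1. Yet the experiments in \cite{Li}, run on \eqref{P} with $p=1/2$, favor Anderson acceleration over both IRL1 and its Nesterov variant. This leaves three questions. How small can the assumed Hessian bound be? Is the advantage over momentum provable? What is the best possible rate?

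The closest work on the first question is qualitative. Chen, Xu and Ye \cite{CXY} used positive semidefiniteness of the Hessian on the support to bound the nonzero entries of local minimizers. Hu, Li, Meng and Yang \cite{HLMY} used the negative fourth derivative of $t^p$ to show that this Hessian is positive definite, without an estimate of its eigenvalues. The fast local rates of the Newton methods in \cite{WPY,ZXWP} likewise depend on the instance. The published worst-case bounds that we know are polynomial in the accuracy, such as $O(\varepsilon^{-2})$ first-order or $O(\varepsilon^{-3/2})$ second-order iterations for a scaled stationarity measure \cite{BCY,HLY}. General theory does not give logarithmic bounds. Smooth nonconvex problems need $\Omega(\varepsilon^{-5/3})$ gradients even with Lipschitz third derivatives \cite{Zhou}, and composite problems need $\Omega(\varepsilon^{-2})$ even with a quadratic smooth part \cite{Bar}.

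\subsection{Main contributions}

Our answers are governed by the exponent $\beta=(1+p)/(3+p)$ and by a number $\kappa$, defined in \eqref{kappa}, that involves only $\lambda$, $p$, a bound on $\|A\|$ and the sizes of the nonzero entries. Table~\ref{tab} compares the resulting rates.

\begin{enumerate}[1)]
\item We bound every Hessian eigenvalue from below at every global minimizer of \eqref{P} (Theorem~\ref{law}). Wherever the bound fails, a search along an explicit line lowers $F$ by a definite amount. The bound is attained up to a constant for every eigenvalue index (Theorem~\ref{sharp}).

\item We show that Anderson acceleration turns this bound into a superlinear rate (Theorem~\ref{cycle}), which no prescribed momentum schedule achieves (Corollary~\ref{mom}). A guarded version has an explicit complexity from every starting point (Theorem~\ref{global}). It needs no KL constant, no Hessian assumption and no bound on the mixing coefficients.

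\item We prove that no deterministic first-order method has a better dependence on $\kappa$ and $\varepsilon$ (Theorem~\ref{lower}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Worst-case number of steps to gain a factor $e^{-\ell}$ near a global minimizer. The last column shows the dependence on $s$ and $\ell$ when there are $s$ nonzero entries of comparable size.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Method & Steps & $p=1/2$\\
\midrule
IRL1 & $\kappa\,\ell$ & $s^{3/7}\,\ell$\\
Best prescribed momentum & $\sqrt\kappa\,\ell$ & $s^{3/14}\,\ell$\\
Anderson acceleration & $\sqrt\kappa\,\ell^{1-\beta/2}$ & $s^{3/14}\,\ell^{11/14}$\\
Best deterministic method & $\sqrt\kappa\,\ell^{1-\beta/2}$ & $s^{3/14}\,\ell^{11/14}$\\
\bottomrule
\end{tabular}
\end{table}

Our method differs from that of \cite{Li}: it uses no smoothing, keeps full memory within a cycle, and linearizes the weights during the cycle. We make no claim about the fixed-window nonlinear iteration. The lower bounds hold in the parameter ranges stated in Section~\ref{sec4}, and we do not claim that the dependence on the initial optimality gap is optimal.

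\subsection{Notation and preliminaries}

Put $a=p(1-p)$ and $q=3+p$, so that $\beta=1-2/q\in(1/3,1/2)$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. The same holds for the constants in $O$, $\Omega$ and $\asymp$. Numbered constants are fixed and also depend only on $p$. We are given a starting point $x^0$ and a positive $L\ge\|A\|^2$, and we write $\Delta=F(x^0)-\min F$.

For $x\ne0$ let $\I=\I(x)$ be its support. We identify $\R^\I$ with the vectors that vanish outside $\I$, and $h/x$ denotes the entrywise quotient on $\I$. The gradient of $F$ on $\R^\I$ is $g(x)$, and its Hessian is
\[
M(x)=A_\I^TA_\I-W(x)\preceq LI,\qquad W(x)=\lambda a\operatorname{diag}(|x_i|^{p-2})_{i\in\I}.
\]
Let $\theta_1(x)\le\theta_2(x)\le\cdots$ be the eigenvalues of $W^{-1/2}MW^{-1/2}$. Let $\pi_j(x)$ be the sum of the $j$ smallest numbers $|x_i|^p$, $i\in\I$, divided by $\|x\|_p^p$. Thus $\pi_j\ge j\pi_1$, and $\pi_j=j/s$ if there are $s$ nonzero entries of equal modulus. Define
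\begin{equation}\label{kappa}
\kappa(x)=\frac{L\|x\|_\infty^{2-p}}{\lambda a}\,\pi_1(x)^{-\beta}.
\end{equation}

The Fr\'echet subdifferential of $|t|^p$ at $0$ is $\R$, so $\operatorname{dist}(0,\partial_F F(x))=\|g(x)\|$, with $g(0)=0$. Since the origin is always stationary, we call $x$ an \emph{$\varepsilon$-solution} if both $\|g(x)\|\le\varepsilon$ and $F(x)\le F(x^0)$. We count \emph{oracle calls}, each of which returns $f$ and $\nabla f$ at one point. The remaining work of our algorithms is linear algebra on stored vectors and minimization of explicit functions of one or two variables. We take these operations to be exact.

\textbf{The IRL1 map.} Without smoothing, the IRL1 map $H$ soft-thresholds the $i$th entry of $x-\nabla f(x)/L$ at level $\lambda p|x_i|^{p-1}/L$. Zero entries stay zero, and $H(x)=x-g(x)/L$ as long as no sign changes. Freezing the signs and expanding the weights to first order at $x$ gives the affine map
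\begin{equation}\label{Hx}
H_x(d)=d-\frac1L\big(g(x)+M(x)d\big),\qquad d\in\R^\I,
\end{equation}
which acts on displacements from $x$. Evaluating it costs one oracle call.

\textbf{The thresholding step.} We also use the separable proximal gradient step
\[
\T(x)\in\argmin_y\ \nabla f(x)^T(y-x)+L\|y-x\|^2+\lambda\|y\|_p^p .
\]
Define $\delta>0$ by $\lambda a(2\delta)^{p-2}=2L$. The descent lemma and the second-order necessary condition in each coordinate give
\begin{equation}\label{prox}
F(\T(x))\le F(x)-\frac L2\|\T(x)-x\|^2,\qquad |\T(x)_i|\in\{0\}\cup[2\delta,\infty).
\end{equation}

\section{Anderson accelerated IRL1}

Algorithm~\ref{alg1} applies Anderson acceleration to \eqref{Hx}. It also compares the curvature seen in its history with the threshold $\sigma(x)=c_0L/\kappa(x)$, where $c_0$ comes from Theorem~\ref{law}. This test needs no further oracle calls, because the stored residuals determine $M(x)$ on the span of the iterates.

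\begin{algorithm}[H]
\caption{One Anderson cycle}\label{alg1}
\begin{algorithmic}[1]
\Require $x$ with $g=g(x)\neq0$, and a tolerance $\eta\in(0,1/e]$.
\Ensure $d^0=0$, $M=M(x)$, $\sigma=\sigma(x)$.
\For{$m=0,1,2,\dots$}
\State Set $r^m=H_x(d^m)-d^m$ and $V_m=\spn\{d^0,\dots,d^m\}$.
\State Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of the compression of $M$ to $V_m$.
\If{$\mu_j\le\sigma j^\beta$ for some $j$}
\State Let $V$ be the span of the first $j$ eigenvectors.
\State Take a vertex $h$ of $\{h\in V:\|h/x\|_\infty\le1\}$.
\State \Return a point $z$ that minimizes $F$ on $x+\R h$.
\EndIf
\State Set $\alpha\in\argmin_{\sum_i\alpha_i=1}\|\sum_{i=0}^m\alpha_ir^i\|$ and $d=\sum_{i=0}^m\alpha_id^i$.
\State \textbf{if} $\|g+Md\|\le\eta\|g\|$ \textbf{then return} the direction $d$.
\State Set $d^{m+1}=\sum_{i=0}^m\alpha_iH_x(d^i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Local property of $H$}

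At a stationary point the Jacobian of $H$ on $\R^\I$ is $I-M/L$, so we need lower bounds on the spectrum of $M$. Define
\[
\psi(z)=|1+z|^p-1-pz+\frac a2z^2,\qquad \Psi(z)=\psi(z)+\psi(-z),\qquad \chi(z)=\min\{z^2,z^4\}.
\]
Since $f$ is quadratic, every $h\in\R^\I$ satisfies
\begin{equation}\label{even}
F(x+h)+F(x-h)-2F(x)=h^TM(x)h+\lambda\sum_{i\in\I}|x_i|^p\,\Psi(h_i/x_i).
\end{equation}
For $|z|\le1$ we have $\Psi(z)=2\sum_{i\ge2}\binom p{2i}z^{2i}$, and all these coefficients are negative. Hence $\Psi$ decreases on $[0,1]$, where $-\Psi(z)\asymp z^4$. On $[1,\infty)$ it increases, and $\Psi(z)/z^2\to a$.

Small relative displacements therefore make the sum in \eqref{even} negative, and large ones make it positive. The next lemma shows that the two effects cancel exactly under a power law of index $q=3+p$. This is the origin of the exponent $\beta$.

\begin{Lemma}\label{G}
We have $\int_0^\infty\Psi(y)y^{-q-1}dy=0$. Moreover,
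\[
G(z):=\int_1^\infty\Psi(tz)\,t^{-q-1}dt\asymp\chi(z),\qquad z\in\R .
\]
\end{Lemma}

\begin{proof}
The integrals converge because $2<q<4$. Put
\[
U(w)=|w|^p\Big(\frac{w^3}{p+3}+\frac{2w^2}{p+2}+\frac w{p+1}\Big),\qquad
Z(r)=U(r-1)-U(-r-1)-\frac{2r^{p+3}}{p+3}+\frac{ar^{p+1}}{p+1}.
\]
Since $U'(w)=|w|^p(w+1)^2$, we have $Z'(r)=r^{q-1}\Psi(1/r)$ for $r>0$, and $Z(0)=0$. The first integral thus equals $\lim_{r\to\infty}Z(r)$. For $r>1$, the binomial theorem expands $Z(r)$ in a convergent series in the powers $r^{p+3-i}$, $i=0,1,2,\dots$. None of these exponents is zero, so a finite limit must be zero.

For $z>0$ it follows that
\[
G(z)=z^q\int_z^\infty\Psi(y)y^{-q-1}dy=-z^q\int_0^z\Psi(y)y^{-q-1}dy .
\]
On $(0,\infty)$ the function $\Psi$ changes sign once, from negative to positive, so $G(z)>0$. The two formulas show that $G(z)/z^2$ has a positive limit at infinity and that $G(z)/z^4$ has one at zero. Since $G$ is continuous and even, the claim follows.
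\end{proof}

\begin{Theorem}\label{law}
There are constants $c_0,c_1>0$ with the following property. Let $x\neq0$, and let $V\subset\R^\I$ be a subspace of dimension $j\ge1$ on which
\begin{equation}\label{flat}
h^TM(x)h\le c_0\,\pi_j(x)^\beta\,h^TW(x)h .
\end{equation}
Then every vertex $h$ of $\{h\in V:\|h/x\|_\infty\le1\}$ satisfies
\[
\min_{t\in\R}F(x+th)\le F(x)-c_1\lambda\,\pi_j(x)\|x\|_p^p\le F(x)-c_1\lambda\min_{i\in\I}|x_i|^p .
\]
In particular, every nonzero global minimizer $x^*$ of \eqref{P} satisfies
\begin{equation}\label{weyl}
\theta_j(x^*)>c_0\,\pi_j(x^*)^{\frac{1+p}{3+p}},\qquad j=1,\dots,|\I(x^*)| .
\end{equation}
\end{Theorem}

\begin{proof}
Let $u=h/x$, and let $\E$ denote the average over $i\in\I$ with weights $|x_i|^p/\|x\|_p^p$. At a vertex of this $j$-dimensional polytope, at least $j$ entries of $u$ equal $\pm1$. Hence $\E u^4\ge\pi_j$. Put $v=(\E u^2)^{1/2}\in(0,1]$. By \eqref{even} and \eqref{flat},
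\[
D(t):=\frac{F(x+th)+F(x-th)-2F(x)}{\lambda\|x\|_p^p}\le ac_0\pi_j^\beta v^2t^2+\E\Psi(tu).
\]
Choose $C_0>0$ such that $C_0\Psi(z)+G(z)\le-z^4$ for $|z|\le1$, and let $T=2/v$. We have
\[
\int_1^T\Psi(tz)t^{-q-1}dt=G(z)-T^{-q}G(Tz).
\]
Since $\chi(z)\ge z^2-1$, Lemma~\ref{G} gives $\E G(Tu)\ge c\,(T^2v^2-1)=3c$. Using also $\int_1^\infty t^{1-q}dt\le1$, we obtain
\[
C_0D(1)+\int_1^TD(t)\,t^{-q-1}dt\le(C_0+1)ac_0\,\pi_j^\beta v^2-\pi_j-cv^q .
\]
Now $\pi_j^\beta v^2=\pi_j^\beta(v^q)^{1-\beta}\le\pi_j+v^q$. So the right side is at most $-\pi_j/2$ if $c_0$ is small enough. The left side integrates $D$ against a positive measure of mass at most $C_0+1$. Hence $D(t)\le-\pi_j/(2C_0+2)$ for some $t\in[1,T]$, and one of $x\pm th$ gives the decrease with $c_1=1/(4C_0+4)$.

At a global minimizer no such subspace exists, and \eqref{weyl} follows from the Courant--Fischer theorem.
\end{proof}

Both constants may be decreased, and we fix them so that $c_0\le1/8$ and $c_1\le\min\{a,|\Psi(1)|\}$. Since $W(x)\succeq\lambda a\|x\|_\infty^{p-2}I$ and $\pi_j\ge j\pi_1$,
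\begin{equation}\label{conv}
\sigma(x)j^\beta\|h\|^2\le c_0\,\pi_j(x)^\beta\,h^TW(x)h .
\end{equation}
At a global minimizer, the $j$th smallest eigenvalue of $M$ therefore exceeds $c_0Lj^\beta/\kappa(x^*)$. The case $j=1$ gives IRL1 the local contraction factor $1-c_0/\kappa(x^*)$, and gives the usual square-root improvement for tuned momentum. These are the upper bounds in the first two rows of Table~\ref{tab}.

No such bound holds at all local minimizers. In one dimension we can have $F(1+u)-F(1)=\mu u^2/2+\psi(u)$ with $\mu>0$ arbitrarily small. This is why Algorithm~\ref{alg1} contains a test.

\subsection{Local convergence guarantees}

Anderson acceleration benefits from all the inequalities \eqref{weyl}. We remove the smallest eigenvalues one at a time with scaled Chebyshev polynomials, a device due to Axelsson and Lindskog \cite{AL}.

\begin{Lemma}\label{poly}
Let $\sigma>0$, $\ell\ge1$ and $\sigma j^\beta\le\mu_j\le L$ for $j=1,\dots,m$. There is a polynomial $Q$ of degree $O(\sqrt{L/\sigma}\,\ell^{1-\beta/2})$ with $Q(0)=1$ and $|Q(\mu_j)|\le e^{-\ell}$ for all $j$.
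\end{Lemma}

\begin{proof}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $J=\lceil\ell\rceil$. For $j\le\min\{J,m\}$ put
\[
k_j=\big\lceil\sqrt{L/\mu_j}\,\big\rceil,\qquad Q_j(t)=T_{k_j}\Big(1-\frac{2t}{\mu_j}\sin^2\frac{\pi}{4k_j}\Big).
\]
Then $Q_j(0)=1$, $Q_j(\mu_j)=0$, and $|Q_j|\le1$ on $[0,L]$. The product of the $Q_j$ has degree at most $2\sqrt{L/\sigma}\sum_{j\le J}j^{-\beta/2}$, which is within the claimed bound.

If $m>J$, the remaining $\mu_j$ lie in $[\sigma J^\beta,L]$. Multiply by the Chebyshev polynomial of this interval, normalized at $0$, of degree $\lceil\ell\sqrt{L/(\sigma J^\beta)}\,\rceil$. Its modulus on the interval is at most $2e^{-2\ell}\le e^{-\ell}$.
\end{proof}

\begin{Theorem}\label{cycle}
Algorithm~\ref{alg1} stops after $O\big(1+\sqrt{\kappa(x)}\log^{1-\beta/2}(1/\eta)\big)$ oracle calls with one of two outputs.
\begin{enumerate}[(i)]
\item A point $z$ with $F(z)\le F(x)-c_1\lambda\min_{i\in\I}|x_i|^p$.
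\item A direction $d$ with $\|g+Md\|\le\eta\|g\|$. In this case $\nu=(d^TMd)^{1/2}$ satisfies
\begin{equation}\label{nu}
\sqrt\sigma\|d\|\le\nu,\qquad \frac{\|g\|}{2\sqrt L}\le\nu\le\frac{2\|g\|}{\sqrt\sigma}.
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
We first verify the equivalence with GMRES \cite{WN}, namely that $V_m=\spn\{g,\dots,M^{m-1}g\}$ and $\dim V_m=m$. Suppose this holds and step $m$ does not stop. As $H_x$ is affine and $d^0=0$, the vector $d$ minimizes $\|g+Md\|$ over $V_m$. Hence $e=g+Md\neq0$ is orthogonal to $MV_m$. If $e$ belonged to $V_m$, we would have $e^TMe=0$, although $M$ is positive definite on $V_m$ by the test. Thus $d^{m+1}=d-e/L$ lies in the next Krylov space but not in $V_m$.

Suppose the test is passed at step $m$. Apply Lemma~\ref{poly} with $\ell=\log(1/\eta)$ to the eigenvalues of the compression $M_m$. If $\deg Q<m$, then $Q(M)g=Q(M_m)g$, so $\|e\|\le\|Q(M)g\|\le\eta\|g\|$ and the algorithm stops. This bounds the number of steps.

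Statement (i) follows from \eqref{conv} and Theorem~\ref{law}. In case (ii) we have $m\ge1$, so $g,d\in V_m$, and $M\succeq\sigma I$ on $V_m$. The inequalities \eqref{nu} follow from this together with
\[
\tfrac12\|g\|^2\le-g^TMd\le\sqrt L\|g\|\nu,\qquad \nu^2=d^T(e-g)\le2\|g\|\|d\|. \qedhere
\]
\end{proof}

\section{Globally convergent Anderson accelerated IRL1}

We now chain the cycles and restart whenever a guard finds a substantially better point. The principle that a method either converges fast or exposes a direction of descent is that of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. The tolerances follow the inexact Newton rule of \cite{DES}. Set
\[
\Gamma=c_1\lambda(\delta/2)^p,\qquad \rho=\sqrt{\Gamma/8},\qquad \gamma=\frac{\rho^2}{256},\qquad
\eta(x)=\frac1{16}\sqrt{\frac{\sigma(x)}L}\min\Big\{1,\frac{\|g(x)\|}{2\rho\sqrt L}\Big\}.
\]
Then $\rho^2\le L\delta^2$ and $\gamma\asymp\lambda\delta^p$. If the nonzero entries of $x$ have modulus at least $\delta$, then $\sigma(x)\le8c_0L\le L$, so $\eta(x)\le1/16$.

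\begin{algorithm}[H]
\caption{Guarded Anderson cycles}\label{alg2}
\begin{algorithmic}[1]
\Require $x^0$ and $\varepsilon>0$. To \emph{restart from $z$} means to set $x=\T(z)$, $d^-=0$ and begin the next pass.
\Ensure $x=\T(x^0)$, $d^-=0$.
\Loop
\State \textbf{if} $F(\T(x))\le F(x)-\gamma$ \textbf{then} restart from $x$.
\State \textbf{if} $\|g(x)\|\le\varepsilon$ \textbf{then return} $x$.
\State Run Algorithm~\ref{alg1} with tolerance $\eta(x)$. If it returns a point $z$, restart from $z$.
\State Otherwise it returns $d$. Let $z$ minimize $F$ on $x+\spn\{d,d^-\}$.
\State \textbf{if} $F(z)\le F(x)-\gamma$ \textbf{then} restart from $z$.
\State Accept the step: set $x=x+d$ and $d^-=d$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Global complexity of the guarded method}

Where the guard finds no improvement, the Hessian varies like that of a self-concordant function \cite{NN}. The proof uses the concavity of $x\mapsto M(x)$ on each orthant, observed in \cite{HLMY}, which follows from the convexity of $t^{p-2}$.

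\begin{Lemma}\label{sc}
Let $|x_i|\ge\delta$ on $\I$, let $V\subset\R^\I$ be a subspace, and suppose $F\ge F(x)-2\gamma$ on $x+V$. Then $M=M(x)$ is positive definite on $V$. Every $v\in V$ with $v^TMv=\rho^2$ satisfies $\|v/x\|_\infty\le1/2$ and
\begin{equation}\label{stab}
(1-t)M\preceq M(x+tv)\preceq(1+t)M\quad\text{on }V,\qquad 0\le t\le1 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $y\in x+V$ satisfy $|y_i|\ge\delta/2$ on $\I$ and $F(y)<\min_{x+V}F+\Gamma$. Theorem~\ref{law} with $j=1$ shows that $M(y)$ is positive definite on $V$. This applies to $y=x$.

Suppose $\|v/x\|_\infty>1/2$, and let $h=v/\|v/x\|_\infty$. The right side of \eqref{even} is then at most $4\rho^2+\lambda\delta^p\Psi(1)\le-\Gamma/2$. The left side is at least $-4\gamma$, a contradiction.

Now \eqref{even} gives $F(x\pm v)\le F(x)+\rho^2+2\gamma$. Since $\rho^2+4\gamma<\Gamma$, both $M(x+v)$ and $M(x-v)$ are positive definite on $V$. Concavity gives
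\[
M(x+tv)\succeq(1-t)M+tM(x+v),\qquad (1+t)M\succeq M(x+tv)+tM(x-v),
\]
and \eqref{stab} follows.
\end{proof}

\begin{Lemma}\label{quad}
Algorithm~\ref{alg2} has the following properties, with $\nu$ as in Theorem~\ref{cycle}.
\begin{enumerate}[(i)]
\item Whenever Algorithm~\ref{alg1} is called, $|x_i|\ge\delta$ on $\I(x)$.
\item An accepted step satisfies $\nu<\rho/8$, $\|d/x\|_\infty\le1/16$ and $F(x+d)\le F(x)$.
\item Two accepted steps with no restart between them satisfy $\nu_+\le\nu^2/\rho$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We prove (i) and (ii) together by induction. Initially and after a restart, (i) follows from \eqref{prox}. After an accepted step, the nonzero entries have modulus at least $\delta/2$ by (ii). If one of them is below $\delta$, then $\|\T(x)-x\|\ge\delta/2$. Since $L\delta^2/8\ge\gamma$, line 2 then restarts.

For (ii), put $e=g+Md$. By \eqref{nu} and the choice of $\eta(x)$,
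\begin{equation}\label{err}
\|e\|\le\frac{\sqrt\sigma}8\min\{\nu,\nu^2/\rho\},\qquad\text{so}\qquad g^Td=e^Td-\nu^2\le-\tfrac78\nu^2 .
\end{equation}
As the step is accepted, $F>F(x)-\gamma$ on $x+\R d$, and Lemma~\ref{sc} applies to $v=\rho d/\nu$. For $t=\min\{\nu/\rho,1/8\}$ it gives
\[
F(x+tv)-F(x)\le-\tfrac78t\rho\nu+\tfrac9{16}t^2\rho^2\le-\tfrac5{16}t^2\rho^2 .
\]
If $t=1/8$, this decrease exceeds $\gamma$, which is impossible. Hence $t<1/8$ and $d=tv$, which proves (ii).

For (iii), mark the quantities at $x_+=x+d$ with a plus sign. Both steps pass the guard, so $F>F(x_+)-\gamma>F(x)-2\gamma$ on $x+\spn\{d,d_+\}$. Hence \eqref{stab} holds on this span. We have
\[
\nu_+^2=d_+^T(e_+-g_+)=d_+^T(e_+-e)-\int_0^1d_+^T\big(M(x+td)-M\big)d\;dt .
\]
By \eqref{stab}, the integral has modulus at most $\frac{\nu^2}{2\rho}(d_+^TMd_+)^{1/2}$, and $d_+^TMd_+\le\frac87\nu_+^2$. By (ii) and \eqref{kappa}, $\sigma\le4\sigma_+$. Using $\|d_+\|\le\nu_+/\sqrt{\sigma_+}$ and \eqref{err}, we obtain
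\[
\nu_+\le\frac{\nu_+}8+\frac{\nu^2}{4\rho}+\frac{5\nu^2}{8\rho},
\]
which is (iii).
\end{proof}

Let $\kappa\ge1$ bound $\kappa(x)$ over the nonzero points that satisfy $F(x)\le F(x^0)$ and $|x_i|\ge\delta$ on $\I(x)$. If these points have at most $s$ nonzero entries, each of modulus at most $R$, then $\kappa(x)\le(R/\delta)^2s^\beta$. In every case $\kappa(x)\le(F(x^0)/(\lambda\delta^p))^{2/p}$, regardless of $n$ and of the small singular values of $A$. The algorithm does not need to know $\kappa$.

\begin{Theorem}\label{global}
For every instance of \eqref{P} and every $x^0$, Algorithm~\ref{alg2} returns an $\varepsilon$-solution after
\[
O\Big(\Big(1+\frac\Delta\gamma\Big)\sqrt\kappa\;\ell^{1-\beta/2}\Big)
\]
oracle calls, where $\ell=\log(2+L\delta/\varepsilon)+\log^2(2+\kappa)$. If $\Delta<\gamma$, it never restarts.
\end{Theorem}

\begin{proof}
Accepted steps do not increase $F$, and each restart lowers it by at least $\gamma$. So there are at most $\Delta/\gamma$ restarts. It remains to bound the cost of a run of passes that ends with a restart or with termination. Each pass uses $O(1)$ calls outside its cycle.

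Let $\nu_0,\dots,\nu_J$ belong to the accepted steps of the run, and put $\ell_i=\log(\rho/\nu_i)$. Lemma~\ref{quad} gives $\ell_0\ge2$ and $\ell_{i+1}\ge2\ell_i$. Since $\|g\|>\varepsilon$ at each of these steps, \eqref{nu} gives $\ell_J\le C\ell$. Hence $J+1\le C\log(2\ell)$. Again by \eqref{nu}, the $i$th tolerance satisfies $\log(1/\eta)\le C(\sqrt\ell+\ell_i)$. By Theorem~\ref{cycle}, these cycles cost at most
\[
C\sqrt\kappa\sum_{i=0}^J\big(\sqrt\ell+\ell_i\big)^{1-\beta/2}\le C\sqrt\kappa\,\ell^{1-\beta/2}.
\]
The run contains at most one other cycle. There $\log(1/\eta)\le C\ell$ because $\|g\|>\varepsilon$, so it obeys the same bound.
\end{proof}

\section{Worst-case instances}\label{sec4}

In this section $\lambda=1$, $n=s$, and $\one$ is the all-ones vector. Given a symmetric $M\succeq0$ and a vector $h$ with $\|h\|\le1$, define
\[
f(\one+u)=\frac{(p\sqrt s+1)^2}{2a}-(p\one+h)^Tu+\frac12u^T(M+aI)u .
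\]
This quadratic is nonnegative and strictly convex. It therefore has the form $\frac12\|Ax-b\|^2$, with $s+1$ rows and $\|A\|^2=\|M\|+a$. Moreover,
\begin{equation}\label{inst}
F(\one+u)-F(\one)=\frac12u^TMu-h^Tu+\sum_{i=1}^s\psi(u_i).
\end{equation}

\subsection{Sharpness of the spectral law}

We need subspaces on which the last sum in \eqref{inst} is almost nonnegative. Lemma~\ref{G} suggests vectors with entries $\pm y^{-1/q}$, $y=1,2,\dots$. For the oracle lower bound we need a chain of such vectors in which each group of $P$ neighbors shares its largest entries. For $\xi\in\R^k$ put
\[
E(\xi)=P^{-2}\|\xi\|^2+\sum_{t=1}^{k-1}(\xi_{t+1}-\xi_t)^2 .
\]

\begin{Lemma}\label{prof}
There is a constant $C_1\ge1$, and for each $K\ge C$ an exponent $\hat\beta\in[1/3,\beta]$ with $\beta-\hat\beta\le CK^{-p/2}$, such that the following holds. Let $P,Y$ be powers of two with $Y\ge2P^2$ and $B:=Y^{\hat\beta}/P\ge1$. Let $k$ be a multiple of $P$, and let $s\ge4kY/P$. Then there are vectors $w_1,\dots,w_k\in\R^s$ with these properties.
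\begin{enumerate}[(i)]
\item Their supports are disjoint and have at least $Y/P$ elements each. Also $\one^Tw_t=0$ and $B\le\|w_t\|^2\le CB$.
\item For all $u\in\R^s$ and $\xi\in\R^k$,
\begin{equation}\label{profile}
\sum_{i=1}^s\psi(u_i)\ge-\frac K{16}\Big\|u-\sum_t\xi_tw_t\Big\|^2-C_1P\,E(\xi).
\end{equation}
\end{enumerate}
Both properties persist if the entries of each $w_t$ are permuted within its support.
\end{Lemma}

\begin{proof}
\emph{Step 1: leaving the subspace.} We claim that, with $\tau=CK^{-p/2}$,
\begin{equation}\label{env}
\psi(z+e)+\frac K{16}e^2\ge\psi(z)-\tau\chi(z),\qquad z,e\in\R .
\end{equation}
Let $|z|\le1/2$. Then $|\psi'(z)|\le Cz^2$, and $\psi(z+e)\ge\psi(z)-Cz^2|e|-Ce^2$. This follows from Taylor's theorem if $|e|\le1/4$, and from $|\psi(y)|\le Cy^2$ otherwise. Minimizing over $e$ gives \eqref{env}. For $|z|>1/2$, use $\psi(z+e)\ge\psi(z)-|e|^p-3|z||e|$ together with
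\[
|e|^p\le Ke^2/32+(32/K)^{p/2},\qquad 3|z||e|\le Ke^2/32+72z^2/K .
\]

\emph{Step 2: adjusting the exponent.} Put $\hat\Psi=\Psi-2\tau\chi$. For $3\le\hat q<q$ and $z>0$, integration by parts gives
\[
\int_z^\infty\Psi(y)y^{-\hat q-1}dy=z^{-\hat q}G(z)+(q-\hat q)\int_z^\infty G(y)y^{-\hat q-1}dy .
\]
By Lemma~\ref{G} we can take $\hat q=q-C\tau$ so that $(q-\hat q)G\ge2\tau\chi$. For large $K$ we have $\hat q\ge3$ and $\tau\le1$. Set $\hat\beta=1-2/\hat q$. Then $\int_z^\infty\hat\Psi(y)y^{-\hat q-1}dy\ge0$ for all $z>0$. After a change of variables, this says that $\int_0^Y\hat\Psi(zy^{-1/\hat q})dy\ge0$ for all real $z$. The total variation of $\hat\Psi$ on $[0,|z|]$ is at most $Cz^2$, and in particular $|\hat\Psi(z)|\le Cz^2$. Removing the interval $(0,1)$ therefore leaves
\begin{equation}\label{cont}
\int_1^Y\hat\Psi(zy^{-1/\hat q})\,dy\ge-Cz^2 .
\end{equation}

\emph{Step 3: the vectors.} Let $\bar m=\log_2P$. Split $[1,Y)$ into the levels $I_m=[4^m,4^{m+1})$ for $0\le m<\bar m$, and $I_{\bar m}=[P^2,Y)$. Call $t\in\{1,\dots,k\}$ active at level $m$ if $P/2^m$ divides $t$. For each level $m$ at which $t$ is active, and each multiple $y$ of $2^m$ in $I_m$, give $w_t$ the two entries $\pm y^{-1/\hat q}$.

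Each $w_t$ has between $Y/P$ and $4Y/P$ entries, so the supports can be chosen disjoint. Put $r=2^{1-4/q}<1$ and note that $y^{-2/\hat q}\le(r/2)^m$ on $I_m$. A level $m<\bar m$ thus contributes at most $6r^m$ to $\|w_t\|^2$. The last level contributes at least $(Y/P)Y^{-2/\hat q}=B$ and at most $\frac2P\int_0^Yy^{-2/\hat q}dy\le6B$. This proves (i).

\emph{Step 4: summation.} Apply \eqref{env} in each coordinate, with $z$ the corresponding entry of $\sum_t\xi_tw_t$. It remains to prove that $\sum_mS_m\ge-C_1PE(\xi)$, where
\[
S_m=\sum_{t\text{ active at level }m}\ \ \sum_{y\in I_m,\ 2^m\mid y}\hat\Psi(\xi_ty^{-1/\hat q}).
\]
Let $\Phi_m(z)=\int_{I_m}\hat\Psi(zy^{-1/\hat q})dy$. The error of a Riemann sum is at most its mesh times the total variation. So the inner sum is at least
\begin{equation}\label{riem}
2^{-m}\big(\Phi_m(\xi_t)-Cr^m\xi_t^2\big).
\end{equation}
For $m<\bar m$ and $z>0$, rescaling the variable of integration and differentiating gives
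\[
z\Phi_m'(z)=\hat q\,\Phi_m(z)-\hat q\,\big[y\hat\Psi(zy^{-1/\hat q})\big]_{y=4^m}^{y=4^{m+1}} .
\]
The right side has modulus at most $C(2r)^mz^2$. As $\Phi_m$ is even,
\[
|\Phi_m(z)-\Phi_m(z')|\le C(2r)^m|z^2-z'^2| .
\]
The windows $(t-P/2^m,t]$ of the active $t$ partition $\{1,\dots,k\}$. Replace \eqref{riem} by its average over the window of $t$. For $m=\bar m$ this changes nothing. For $m<\bar m$, the total change over all windows is at most $Cr^mD$, where $D=\sum_t|\xi_{t+1}^2-\xi_t^2|$. Hence
\[
S_m\ge\frac1P\sum_{t=1}^k\Phi_m(\xi_t)-Cr^m\Big(\frac{\|\xi\|^2}P+D\Big).
\]
Summing over $m$ and using \eqref{cont} gives $\sum_mS_m\ge-C(\|\xi\|^2/P+D)$. Finally $\|\xi\|^2/P\le PE(\xi)$, and $D\le2\|\xi\|\big(\sum_t(\xi_{t+1}-\xi_t)^2\big)^{1/2}\le PE(\xi)$.
\end{proof}

If $K\ge c(\log s)^{2/p}$ and $Y\le s$, then $Y^{\hat\beta}\asymp Y^\beta$. We use this in both theorems below.

\begin{Theorem}\label{sharp}
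There is a constant $C_2$ such that the following holds for $1\le j\le s$ and $K\ge C+(\log s)^{2/p}$. For some orthogonal projector $\Pi$ of rank $j$ and every $\mu\in[C_2(j/s)^\beta,K]$, there is an instance of \eqref{P} whose unique global minimizer is $\one$ and whose Hessian there is $\mu\Pi+K(I-\Pi)$. In particular, \eqref{weyl} is attained up to a constant factor for every $j$ and $s$.
\end{Theorem}

\begin{proof}
Take $h=0$ and $M=\mu\Pi+K(I-\Pi)$ in \eqref{inst}. If $j>s/8$, any $\Pi$ works for large $C_2$, because $\psi(z)\ge-Cz^2$. Otherwise apply Lemma~\ref{prof} with $P=1$, $k=j$, and $Y$ the largest power of two not exceeding $s/(4j)$. Let $\Pi$ project onto the span of the $w_t$, and write $\Pi u=\sum_t\xi_tw_t$. Since $E(\xi)\le5\|\xi\|^2\le5\|\Pi u\|^2/B$,
\[
F(\one+u)-F(\one)\ge\Big(\frac\mu2-\frac{5C_1}B\Big)\|\Pi u\|^2+\frac{7K}{16}\|u-\Pi u\|^2 .
\]
As $B\asymp(s/j)^\beta$, this is positive for $u\ne0$ once $C_2$ is large.
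\end{proof}

A \emph{prescribed momentum schedule} sets $x^{k+1}=H(y^k)$, where $y^k$ is an affine combination of $x^0,\dots,x^k$. The coefficients may depend on $k,p,\lambda,L,s$ and $\kappa$, but not otherwise on $A$ and $b$. Nesterov's schedules are of this type.

\begin{Corollary}\label{mom}
Consider the instances of Theorem~\ref{sharp} with $j=1$. Take $L=2K$ and $\kappa=\kappa(\one)=Ls^\beta/a$. For every prescribed momentum schedule and every $k$, one of these instances satisfies
\[
\limsup_{x^0\to\one}\frac{\|x^k-\one\|}{\|x^0-\one\|}\ge\exp(-Ck/\sqrt\kappa).
\]
For plain IRL1 the right side can be replaced by $\exp(-Ck/\kappa)$.
\end{Corollary}

\begin{proof}
The Jacobian of $x^0\mapsto x^k$ at $\one$ is $Q(M)$, where $\deg Q\le k$, $Q(0)=1$, and $Q$ does not depend on $\mu$. The endpoints of $[C_2s^{-\beta},K]$ have a ratio of order $\kappa$, and this ratio is at least $4$ for large $K$. By the extremal property of Chebyshev polynomials, $|Q(\mu)|\ge\exp(-Ck/\sqrt\kappa)$ for some $\mu$ in this interval. For IRL1, $Q(\mu)=(1-\mu/L)^k$, and we take the left endpoint.
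\end{proof}

\subsection{A lower bound for all deterministic methods}

We now allow any deterministic algorithm that knows the penalty and calls the oracle at arbitrary points. We use the tridiagonal quadratic and the resisting oracle of Nemirovsky and Nesterov \cite{Nem,Nes}. Their argument rotates the instance freely. Here a general rotation would create lower points far from $\one$, so we use only permutations and small corrections.

\begin{Theorem}\label{lower}
Let $s$ be sufficiently large in terms of $p$. Let $\lambda=1$, $x^0=\one\in\R^s$ and $\varepsilon=e^{-\ell}$, and suppose that
\[
L\ge(\log s)^{2/p},\qquad \ell\ge\log^2s,\qquad L\ell\le s^{(1-p)/8}.
\]
For every deterministic algorithm there is an instance of \eqref{P} with $\|A\|^2\le L$, $\Delta<\gamma$ and $\kappa\asymp Ls^\beta$ on which it needs $\Omega(\sqrt\kappa\,\ell^{1-\beta/2})$ oracle calls to return an $\varepsilon$-solution. On these instances Theorem~\ref{global} gives the same bound, up to a factor depending only on $p$.
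\end{Theorem}

\begin{proof}
\emph{Step 1: parameters.} Put $K=L/11$. Let $Y$ and $P$ be the largest powers of two with $Y\le s/\ell$ and $P^2\le KY^{\hat\beta}/(8C_1)$, and let $k=P\lfloor\ell/6\rfloor$. Then
\begin{equation}\label{par}
k\asymp\sqrt{Ls^\beta}\,\ell^{1-\beta/2},\qquad C_1P\le\frac{KB}8,\qquad
\frac{kP^3}Y\le\frac{C(L\ell)^2}{s^{1-2\beta}}\to0\quad(s\to\infty),
\end{equation}
because $1-2\beta=(1-p)/(3+p)>(1-p)/4$. Also $K\le Y^{1/3}$, so $B\ge1$. Thus Lemma~\ref{prof} applies.

\emph{Step 2: the instance.} Suppose that $v_1,\dots,v_k$ are pairwise orthogonal and that, after the entries of each $w_t$ are suitably permuted,
\begin{equation}\label{close}
\sum_{t=1}^k\|v_t-w_t\|^2\le\frac B{2P^2},\qquad \frac B2\le\|v_t\|^2\le CB .
\end{equation}
Write $u=\sum_t\xi_tv_t+z$ with $z$ orthogonal to all $v_t$. In \eqref{inst} take
\[
u^TMu=K\big(\|z\|^2+BE(\xi)\big),\qquad h=\zeta v_1/\|v_1\|,\qquad \zeta=e^{-2\ell/3}.
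\]
Then $cKP^{-2}I\preceq M\preceq10KI$, so $\|A\|^2\le L$. By \eqref{close},
\[
\Big\|u-\sum_t\xi_tw_t\Big\|^2\le2\|z\|^2+\frac B{P^2}\|\xi\|^2\le\frac2K\,u^TMu .
\]
Together with \eqref{profile} and \eqref{par}, this gives $\sum_i\psi(u_i)\ge-\frac14u^TMu$. Hence
\[
F(\one+u)-F(\one)\ge\tfrac14u^TMu-\zeta\|u\|\qquad\text{for all }u\in\R^s .
\]
So the whole level set $\{F\le F(\one)\}$ lies in the ball $\|u\|\le Cs\zeta<1/2$, and $\Delta\le Cs\zeta^2$. Since $\gamma\ge c/L$ and $\ell\ge\log^2s$, we have $\Delta<\gamma$. On this ball $\kappa(x)\asymp Ls^\beta$.

\emph{Step 3: the resisting oracle.} Suppose the algorithm makes at most $k-2$ calls. Adding dummy calls if necessary, write the query points as $\one+u^1,\dots,\one+u^{k-2}$ and the output as $\one+u^{k-1}$. Set $v_1=w_1$. For $t\ge2$, we choose $v_t$ once $u^{t-1}$ is known.

Let $\Pi_t$ project onto $\spn\{v_1,\dots,v_{t-1},u^1,\dots,u^{t-1}\}$. Let $R_t$ project onto the coordinates in the support of $w_t$, and let $n_t\ge Y/P$ be their number. Since $\one^Tw_t=0$, the average of $w_tw_t^T$ over all permutations of that support is at most $\|w_t\|^2R_t/(n_t-1)$ in the semidefinite order. So some permutation gives
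\[
\|\Pi_tw_t\|^2\le\frac{CBP}Y\operatorname{tr}(\Pi_tR_t).
\]
Fix it and set $v_t=w_t-\Pi_tw_t$. The projectors $\Pi_t$ increase and the supports are disjoint. Hence, at every stage, the traces so far sum to at most $2k$. By \eqref{par} and $\|v_t\|^2=\|w_t\|^2-\|\Pi_tw_t\|^2$, condition \eqref{close} holds.

Let $J$ be the tridiagonal matrix of the form $E$. Then
\[
Mu=Kz+KB\sum_t(J\xi)_t\,\frac{v_t}{\|v_t\|^2}.
\]
Since $u^t$ is orthogonal to $v_{t+1},\dots,v_k$, the vector $Mu^t$ depends only on $u^t$ and $v_1,\dots,v_{t+1}$. Each call can therefore be answered when it is made, consistently with the final instance.

\emph{Step 4: the output fails.} The vector $u=u^{k-1}$ is orthogonal to $v_k$. Let $y$ be the first column of $J^{-1}$. Rows $2,\dots,k$ of $J$ show that $y_t$ is proportional to $\cosh(\omega(k+\frac12-t))$, where $2\cosh\omega=2+P^{-2}$ and $0<\omega\le1/P$. Summing all rows gives $\sum_ty_t=P^2$. Hence $y_k\ge P^2e^{-k/P}/k$.

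Now $M^{-1}h=\frac{\zeta\|v_1\|}{KB}\sum_ty_tv_t$. Its component along $v_k$ gives $\|u-M^{-1}h\|\ge\zeta y_k/(2K)$, and therefore
\[
\|Mu-h\|\ge\frac{c\,\zeta y_k}{P^2}\ge\frac cs\,e^{-5\ell/6}.
\]
If $F(\one+u)\le F(\one)$, then $\|u\|\le Cs\zeta<1/2$ by Step 2. Since $|\psi'(z)|\le Cz^2$ for $|z|\le1/2$,
\[
\|g(\one+u)\|\ge\|Mu-h\|-C\|u\|^2\ge\frac cs\,e^{-5\ell/6}-Cs^2e^{-4\ell/3}>e^{-\ell}
\]
for large $s$. So the output is not an $\varepsilon$-solution, and \eqref{par} gives the lower bound. Finally, $\log(2+L\delta/\varepsilon)+\log^2(2+\kappa)\asymp\ell$ in the stated range, so Theorem~\ref{global} matches it.
\end{proof}

\end{document}
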